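# Redundancy Allocation in Nested Codes for Memories with Defects Only: A Threshold at $\log_2 n$ Check Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary partitioned linear block code (PLBC) of length $n$ with $k$ message bits divides its redundancy into $l$ bits for masking stuck-at defects and $r$ check bits for correcting errors. If the memory has no transient errors, it seems clear that $r$ should be zero. We show that this is false, and we determine how many check bits a syndrome decoder needs at a fixed rate $R\in(0,1)$.

For worst-case defects and $r=o(n)$, PLBCs can correct the optimal number $n-k-o(n)$ of defects if and only if $r-\log_2 n\to\infty$. With $r=0$ they correct at most about half as many. A bounded distance decoder of constant radius suffices. The least radius is $2$ for $R\le 0.227$, and as $R\to1$ it lies between $\frac12-o(1)$ and $1+o(1)$ times $\log_2\frac1{1-R}$.

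For independent defects of probability $\beta<1-R$, using $\log_2 n+O(1)$ check bits brings the probability of recovery failure within a constant factor of that of the best code, linear or not. If $R<\frac{1-\beta}{1+\beta}$, every PLBC with $r\le\log_2 n-C$ is exponentially worse, where $C$ depends on $\beta$ and $R$. The codes are obtained by random choice and have polynomial-time encoders.

## I. INTRODUCTION

A stuck-at defect is a memory cell that returns a fixed value whatever is written to it. Kuznetsov and Tsybakov [1] considered memories whose defects are known to the encoder but not to the decoder. Correcting $u$ defects among $n$ cells requires at least $u$ redundant bits, and they showed that $u+\log_2 n+O(1)$ bits suffice. When cells are defective independently with probability $\beta$, the model is the binary defect channel (BDC), whose capacity is $1-\beta$.

In the standard linear scheme, the encoder adds a word of a linear code $\mathcal C_0$ so that the sum agrees with the stuck-at values [2]. Heegard's partitioned linear block codes (PLBCs) [3] nest $\mathcal C_0$ in an error-correcting code $\mathcal C$. The redundancy $n-k$ then consists of $l=\dim\mathcal C_0$ masking bits and $r=n-\dim\mathcal C$ check bits. Kim and Kumar [4] formulated the redundancy allocation problem

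$$
(l^*,r^*)=\underset{l+r=n-k}{\operatorname{argmin}}\;P(\widehat{\mathbf m}\ne\mathbf m), \tag{1}
$$

where $\mathbf m$ is the message and $\widehat{\mathbf m}$ is its estimate. They estimated its solution for memories with both defects and transient errors. For a memory with defects only, they take the answer $(n-k,0)$ to be obvious.

This is the natural choice for an encoder that must mask every defect. However, a PLBC encoder may leave some defects for the decoder to correct, and it may choose which ones. We therefore ask: *how many check bits does a PLBC need when there are no transient errors at all?*

Our main contribution is that the answer has a sharp threshold at $r=\log_2 n$. Fix the rate $R\in(0,1)$.

1. For worst-case defects and $r=o(n)$, PLBCs can correct $n-k-o(n)$ defects if and only if $r-\log_2 n\to\infty$ (Theorem 8).
2. Only a constant number of defects need be left unmasked. The least decoding radius is $2$ for $R\le0.227$, and we determine it within a factor $2+o(1)$ as $R\to1$ (Theorem 9).
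3. On the BDC below capacity, $r=\log_2 n+O(1)$ is optimal among all codes up to a constant factor in the failure probability. For $R<\frac{1-\beta}{1+\beta}$, every solution of (1) has $r^*\ge\log_2 n-O(1)$ (Theorem 11).

The achievability results rest on a property of random linear codes (Theorem 5). At a fixed rate $l/n$, *every* restriction of such a code to at most $l-4n/\log_2 n$ coordinates has bounded covering radius. Radius zero at $l$ coordinates would be the MDS property, which binary codes cannot have at these rates.

The closest earlier work is as follows. Heegard [3] already lets the decoder correct unmasked defects. His distance guarantee is $u\le d_0-1+t$, where $d_0$ is the dual distance of $\mathcal C_0$ and $t$ is the decoding radius. Each correctable error thus buys one more defect, and for $t=o(n)$ the guarantee is at most $(n-k)/2+o(n)$. The two-step encoder of [4] uses this exchange, and a related exchange for partially stuck cells appears in [5]. In our results, a constant number of correctable errors buys a linear number of defects.

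Bounds for erasure list decoding [6], [7] give linear codes with rank deficiency $O(1/\epsilon)$ on all sets of $l-\epsilon n$ coordinates. They imply that radius $O(1/\epsilon)$ and $O(\epsilon^{-1}\log n)$ check bits suffice for a gap $\epsilon$ to the optimum. We make the radius independent of $\epsilon$ and reduce the check bits to $\log_2 n+O(1/\epsilon)$.

The existence of asymptotically optimal defect-correcting codes is not new. Efficient constructions are given in [8]–[10], and a recent construction of nonlinear mask sets for few defects is given in [11]. Dumer's codes [8] are also called linear, but by the Plotkin bound they cannot be PLBCs with $r=0$. Error exponents of linear masking with $r=0$ were studied in [12]. To the best of our knowledge, the number of check bits that makes a PLBC optimal for defects alone has not been considered.

Section II describes the channel and the codes. Section III states the results, and Section IV concludes. The longer proofs are in the appendices.

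## II. CHANNEL MODEL AND PLBC: PRELIMINARIES

Logarithms are binary, $h$ is the binary entropy function, and $\mathbb F=\mathbb F_2$. We fix $R\in(0,1)$ and write

$$
k=\lfloor Rn\rfloor,\qquad N=n-k,\qquad \bar R=1-R .
$$

### A. Channel Model

The state of the memory is $\mathbf s\in\{0,1,\lambda\}^n$, where $\lambda$ marks a normal cell. If $\mathbf c$ is written, the stored word $\mathbf y=\mathbf c\circ\mathbf s$ equals $\mathbf s$ on the defect set $\mathcal U=\{i:s_i\ne\lambda\}$ and equals $\mathbf c$ elsewhere. We put $u=|\mathcal U|$. A code *corrects $u$ defects* if every message is recovered in every state with at most $u$ defects.

On the BDC, the $s_i$ are independent and take the values $0,1,\lambda$ with probabilities $\beta/2,\beta/2,1-\beta$. The message is uniform. Let $U$ be the number of defects, and put

$$
P_e=P(\widehat{\mathbf m}\ne\mathbf m),\qquad P_0=P(U>N).
$$

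For $R<1-\beta$ we have $P_0=2^{-nD(\bar R\|\beta)+o(n)}$, where $D$ is the binary divergence. The following standard bound is our benchmark.

**Proposition 1.** *No code with $2^k$ messages, linear or not, corrects $N+1$ defects. On the BDC every such code has $P_e\ge P_0/2$.*

*Proof.* If $u>N$, at most $2^{k-1}$ words can be stored, so at most half of the messages can be recovered. ∎

### B. Partitioned Linear Block Codes (PLBCs)

An $[n,k,l]$ PLBC is a direct sum $\mathcal C=\mathcal C_1\oplus\mathcal C_0\subseteq\mathbb F^n$, where the summands have generator matrices $G_1$ and $G_0$ of sizes $n\times k$ and $n\times l$. It has $r=N-l$ check bits.

*Encoding:* The encoder writes $\mathbf c=G_1\mathbf m+G_0\mathbf d$, where $\mathbf d$ is any function of $\mathbf m$ and $\mathbf s$.

*Decoding:* As in [4], the decoder chooses an error estimate from the syndrome. Thus it has a *table* $\mathcal Z\subseteq\mathbb F^n$ with at most one entry in each coset of $\mathcal C$, so $|\mathcal Z|\le2^r$. It finds $\mathbf z\in\mathcal Z$ with $\mathbf y+\mathbf z\in\mathcal C$ and outputs the message of $\mathbf y+\mathbf z$. It fails if there is no such entry.

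The decoder has *radius $t$* if all entries have weight at most $t$. The bounded distance decoder is the case where $\mathcal Z$ consists of all vectors of weight at most $t$. We regard the encoder and the table as part of the PLBC, so (1) is also optimized over them.

Define

$$
\mathcal W(\mathcal U)=\{\mathbf v\in\mathcal C_0^\perp:\operatorname{supp}\mathbf v\subseteq\mathcal U\},\qquad \nu(\mathcal U)=\dim\mathcal W(\mathcal U).
$$

A superscript $\mathcal U$ denotes restriction to the rows in $\mathcal U$, so $\mathcal W(\mathcal U)$ is the left kernel of $G_0^{\mathcal U}$. Let $\mathbf b$ equal $G_1\mathbf m+\mathbf s$ on $\mathcal U$ and zero elsewhere. Every vector supported in $\mathcal U$ arises in this way, and on the BDC $\mathbf b^{\mathcal U}$ is uniform given $\mathcal U$. We say that $\mathbf z$ *matches* $(\mathcal U,\mathbf b)$ if

$$
\langle\mathbf z,\mathbf v\rangle=\langle\mathbf b,\mathbf v\rangle\quad\text{for all }\mathbf v\in\mathcal W(\mathcal U).
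$$

**Lemma 2.** *If no entry of $\mathcal Z$ matches, recovery fails for every $\mathbf d$. If an entry $\mathbf z$ supported in $\mathcal U$ matches, then*

$$
G_0^{\mathcal U}\mathbf d=\mathbf b^{\mathcal U}+\mathbf z^{\mathcal U} \tag{2}
$$

*is solvable, and every solution leads to correct recovery.*

*Proof.* Correct recovery means that $\mathbf y+\mathbf z=G_1\mathbf m+G_0\mathbf d'$ for some $\mathbf z\in\mathcal Z$ and some $\mathbf d'$. On $\mathcal U$ this reads $\mathbf b+\mathbf z=G_0\mathbf d'$, so $\mathbf z$ matches.

Conversely, if $\mathbf z$ matches, the right side of (2) is orthogonal to the left kernel of $G_0^{\mathcal U}$, so a solution exists. If $\mathbf z$ is supported in $\mathcal U$, the stored word is then $\mathbf c+\mathbf z$. ∎

Our encoder searches the table for a matching entry supported in $\mathcal U$ and then solves (2). If the table has $O(n)$ entries, this takes $O(n^3)$ operations.

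A table that is too small is defeated by the Plotkin argument.

**Lemma 3.** *Let $j\ge1$. Every set of $L\ge N+|\mathcal Z|+j$ coordinates supports a nonzero $\mathbf v\in\mathcal C_0^\perp$ that is orthogonal to $\mathcal Z$ and has weight at most $L2^{j-1}/(2^j-1)$. Recovery fails whenever $\operatorname{supp}\mathbf v\subseteq\mathcal U$ and $\langle\mathbf b,\mathbf v\rangle=1$.*

*Proof.* Orthogonality to $\mathcal C_0$ and $\mathcal Z$ imposes at most $N+|\mathcal Z|$ linear conditions. Hence the given set supports a $j$-dimensional space of such words. The average weight of its nonzero words is at most $L2^{j-1}/(2^j-1)$. The last claim follows from Lemma 2. ∎

## III. REDUNDANCY ALLOCATION OF PLBC

### A. Upper Bound on the Number of Unmasked Defects

Let the rows of a matrix $M$ form a basis of $\mathcal W(\mathcal U)$. Then $\mathbf z$ matches if and only if $M\mathbf z=M\mathbf b$. The least number of unmasked defects is therefore the least number of columns of $M$ that sum to $M\mathbf b$.

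The trivial bound on this number is $\nu(\mathcal U)$. To improve it, we use the fact that a generating set which needs long sums must be sparse. The following lemma is known; see Lev [13]. We include a short proof.

**Lemma 4.** *Let $t\ge2$, and let $A\subseteq\mathbb F^j$ contain $\mathbf 0$ and span $\mathbb F^j$. If some vector is not a sum of at most $t$ elements of $A$, then*

$$
|A|\le\sigma_t2^j,\qquad \sigma_t=(t+2)2^{-(t+1)} .
$$

*Proof.* See Appendix A. ∎

For $x\in(0,1)$, let $\tau(x)$ be the least integer $t\ge2$ such that

$$
x\,\bigl(t+1-\log(t+2)\bigr)>h(x). \tag{3}
$$

As $x\to0$, we have $\tau(x)=\log\frac1x+\log\log\frac1x+O(1)$. Table I lists some values.

**Table I.** Sufficient decoding radius at rate $R$.

| $R$ | $\le0.227$ | 0.4 | 0.5 | 0.7 | 0.8 | 0.9 | 0.99 |
|---|---|---|---|---|---|---|---|
| $\tau(1-R)$ | 2 | 3 | 4 | 5 | 6 | 7 | 11 |

**Theorem 5.** *Fix $R_0\in(0,1)$ and put $t=\tau(R_0)$. There is a constant $\kappa\in(0,R_0/4]$ such that, if $l/n\to R_0$, a uniformly random $l$-dimensional code $\mathcal C_0$ has the following property with probability $1-o(1)$.*

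*For every real $J\in[1,\frac12\log n]$, every $\mathcal U$ with $u\le l-2n/J$, and every $\mathbf b$:*

1. *$\nu(\mathcal U)\le J$;*
2. *for some $w\in\{0,\dots,t\}$, at least $(\kappa2^{-J}n)^w$ vectors of weight $w$ are supported in $\mathcal U$ and match $(\mathcal U,\mathbf b)$.*

*In particular, every restriction of $\mathcal C_0$ to at most $l-4n/\log n$ coordinates has covering radius at most $t$.*

*Proof.* See Appendix B. ∎

In the terminology of [14], $\mathcal C_0$ is a radius-covering array of constant radius. It is linear, and its strength is asymptotic to its dimension.

### B. Redundancy Allocation: Worst-Case Defects

Correcting all patterns of $t$ errors costs about $t\log n$ check bits. By Theorem 5, the encoder has many patterns to choose from, so the decoder only has to recognize a small sample of them.

**Lemma 6.** *Let $t$ and $\kappa$ be as in Theorem 5 with $R_0=\bar R$, and put $c_1=18+2\log t+(2t+1)\log\frac1\kappa$. Suppose that $r=o(n)$, $1\le J\le\frac12\log n$, and*

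$$
r\ge\log n+(2t+1)J+c_1 . \tag{4}
$$

*Choose $\mathcal C$ uniformly of dimension $n-r$, and choose $\mathcal C_0$ uniformly of dimension $l$ inside $\mathcal C$. There is a random table of radius $t$, independent of $\mathcal C_0$ given $\mathcal C$, such that for large $n$ the following hold together with probability at least $2/3$:*

1. *every pattern of at most $l-2n/J$ defects is corrected;*
2. *the table contains $\mathbf 0$ and all but at most $\kappa n$ unit vectors.*

*Proof.* See Appendix C. ∎

The converse must handle tables with $Kn$ entries for any constant $K$. Such a table may span $\mathbb F^n$, so Lemma 3 does not apply. We first place defects that exclude most entries. We then exclude the remaining entries with one more dual codeword.

**Lemma 7.** *There is a constant $c=c(R)>0$ with the following property. For every fixed $K\ge1$ and all large $n$, no PLBC with $|\mathcal Z|\le Kn$ corrects every pattern of at most $N-cn/K$ defects. This holds for every allocation $(l,r)$.*

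*Proof.* See Appendix D. ∎

Let $u^*(n,k,r)$ be the largest number of defects corrected by a PLBC with $r$ check bits. The preceding lemmas locate its threshold.

**Theorem 8.** *Fix $R\in(0,1)$ and let $r=o(n)$. Then*

$$
u^*(n,k,r)=n-k-o(n)\quad\Longleftrightarrow\quad r-\log n\to\infty .
$$

*More precisely, there are positive constants $c,C,\Delta_0$, depending only on $R$, such that the following hold for large $n$.*

- *(a) If $r-\log n\to-\infty$, then $u^*\le\frac12(n-k)+o(n)$.*
- *(b) If $r\le\log n+\Delta$ for a fixed $\Delta\ge0$, then $u^*\le n-k-c2^{-\Delta}n$.*
- *(c) If $r\ge\log n+\Delta$ with $\Delta_0\le\Delta\le\log n$, then $u^*\ge n-k-r-Cn/\Delta$.*

*Proof.* For (a), use Lemma 3 with $j=\lceil\log n\rceil$ and $L=N+2^r+j$, and take $\mathcal U=\operatorname{supp}\mathbf v$. Part (b) is Lemma 7 with $K=2^\Delta$. For (c), take $\Delta_0=\max\{2c_1,4t+2\}$ and apply Lemma 6 with $J=\Delta/(4t+2)$.

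If $r-\log n\to\infty$, apply (c) with $\Delta=\min\{r-\log n,\log n\}$. Otherwise (b) applies along a subsequence. ∎

The table in Lemma 6 is designed together with the code. The next theorem shows that the ordinary bounded distance decoder also suffices. Let $t^*(R)$ be the least $t$ for which PLBCs with radius-$t$ decoders can correct $n-k-o(n)$ defects.

**Theorem 9.** *For every $R\in(0,1)$,*

$$
\max\Bigl\{2,\ \tfrac12\log\tfrac{R}{1-R}-1\Bigr\}\le t^*(R)\le\tau(1-R).
$$

*In particular, $t^*(R)=2$ for $R\le0.227$. The upper bound holds with bounded distance decoding, $r=O(\log n)$, and encoding time $O(n^3)$. These codes correct $n-k-O(n/\log n)$ defects.*

*Proof.* See Appendix E. ∎

**Remark 10.** As $R\to1$, the two bounds differ by a factor $2+o(1)$. This is the gap between the Hamming and Gilbert–Varshamov distances at high rate. Indeed, the argument of Appendix E shows that an optimal PLBC of radius $t$ yields a linear code of length $k$, redundancy at most $N$, and distance at least $N/(t+1)-o(n)$. The Gilbert–Varshamov distance for length $k$ and redundancy $N$ is $(1+o(1))N/\log\frac1{1-R}$ as $R\to1$. Hence improving the leading constant of our upper bound would give binary linear codes beyond the Gilbert–Varshamov bound.

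### C. Redundancy Allocation: BDC

With $r=0$, masking is dual to erasure decoding [15]. The critical rate of the erasure channel [16] therefore appears here as well:

$$
R_c=\frac{1-\beta}{1+\beta}.
$$

**Theorem 11.** *Fix $\beta\in(0,1)$ and $0<R<1-\beta$. There are constants $C,\eta>0$ and an integer $\Delta$, depending only on $\beta$ and $R$, such that the following hold for large $n$.*

- *(a) Some PLBC with $r=\lceil\log n\rceil+\Delta$ and encoding time $O(n^3)$ has $P_e\le CP_0$.*
- *(b) If $R<R_c$, every PLBC with $2^r\le\eta n$ has $P_e\ge2^{\eta n}P_0$.*
- *(c) If $R>R_c$, some PLBC with $r=0$ has $P_e\le CP_0$.*

*Proof.* See Appendix F. ∎

Part (c) is the usual random coding bound, included to show that the condition in (b) is sharp. By Proposition 1, the code in (a) is within a factor $2C$ of the best code of any kind. For $R<R_c$, parts (a) and (b) show that every solution of (1) satisfies $r^*\ge\log n-O(1)$.

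The codes of Theorem 9 have $P_e\le P(U>N-o(n))$. They therefore attain the optimal exponent $D(\bar R\|\beta)$ with bounded distance decoding, for all $\beta<1-R$ at once.

The effect is already present at the length used in [4]. That paper lists $(100,0)$ as the optimal allocation of partitioned BCH codes for $n=1023$, $k=923$, and $\beta=0.008$. The comparison changes once the encoder chooses which defect to leave unmasked.

**Proposition 12.** *Let $n=1023$, $k=923$, and $\beta=0.008$. Every PLBC with $(l,r)=(100,0)$ has $P_e>2^{-127}$. Some PLBC with $(l,r)=(90,10)$, in which $\mathcal C$ is the Hamming code, has $P_e<2^{-147}$.*

*Proof.* See Appendix G. ∎

The ratio exceeds $10^6$, although probabilities of this size cannot be observed by simulation.

### D. Redundancy Allocation: BDEC

In the binary defect and erasure channel (BDEC) of [4], each stored bit is also erased independently with probability $\alpha$. The allocation rule of [4] minimizes

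$$
2^{-l}(1+\beta)^n+2^{-r}(1+\alpha)^n . \tag{5}
$$

Theorem 5 improves the first term at a polynomial cost in the second.

**Corollary 13.** *Let $l/n\to R_0\in(\beta,1-R)$ and $t=\tau(R_0)$. With a decoder that corrects erasures together with $t$ errors, there are PLBCs for the BDEC such that*

$$
P_e\le2^{-nD(R_0\|\beta)+o(n)}+2(n+1)^{2t}\,2^{-r}(1+\alpha)^n . \tag{6}
$$

*Proof.* Choose $\mathcal C_0\subset\mathcal C$ uniformly. With probability $1-o(1)$, Theorem 5 lets the encoder leave at most $t$ defects unmasked whenever $U\le l-4n/\log n$. Larger values of $U$ contribute the first term.

The decoder looks for a word of $\mathcal C$ within distance $t$ of the unerased bits. It can err only if some nonzero word of $\mathcal C$ has weight at most $2t$ outside the erasures. For a given set of $e$ erasures, this has probability at most $(n+1)^{2t}2^{e-r}$ over $\mathcal C$. The mean of $2^e$ is $(1+\alpha)^n$, and Markov's inequality completes the proof. ∎

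For $R_0>2\beta/(1+\beta)$, the exponent $D(R_0\|\beta)$ exceeds the exponent $R_0-\log(1+\beta)$ in (5). By Theorem 11(b) at rate $1-R_0$, no linear code attains it by masking every defect.

When $\alpha=\beta$, the bound (5) is minimized at $l=r$. If also $(1-R)/2>2\beta/(1+\beta)$, the exponent of (6) is instead maximized with $r-l$ positive and linear in $n$.

## IV. CONCLUSION

Check bits are useful to a PLBC even when the memory makes no transient errors. At a fixed rate, about $\log_2 n$ of them are necessary and sufficient for optimal performance against worst-case defects, and against random defects below the critical rate. The decoder needs to correct only a constant number of errors, whose locations the encoder chooses.

Three points remain open. Our codes are not explicit. At $r=\log_2 n+\Delta$, the relative gap in Theorem 8 is known only to lie between $c2^{-\Delta}$ and $C/\Delta$. Finally, $t^*(R)$ is determined exactly only at low rates.

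## APPENDICES

### A. Proof of Lemma 4

Call the least number of elements of $A$ that sum to a vector its *length*. In a shortest representation, a subsum of $i$ terms has length exactly $i$, since otherwise the representation could be shortened.

Some vector has finite length greater than $t$. Hence there are $\mathbf a_1,\dots,\mathbf a_{t+1}\in A$ such that each subsum of $i$ of them has length $i$. They are linearly independent. On their span $H$, length equals Hamming weight in this basis.

Two elements of $A$ in the same coset of $H$ differ by a vector of length at most $2$. Thus $A$ meets each coset in a translate of a subset of $\{0,1\}^{t+1}$ of diameter at most $2$. By Kleitman's theorem [17], a subset of $\{0,1\}^m$ of diameter at most $2$ has at most $m+1$ elements when $m\ge3$. Summing over the $2^{j-t-1}$ cosets gives $|A|\le(t+2)2^{j-t-1}$. ∎

### B. Proof of Theorem 5

We count matrices of codewords by their columns, as is common in the analysis of random linear codes (see, e.g., [18]). Any $j$ fixed linearly independent vectors lie in $\mathcal C_0^\perp$ with probability at most $2^{-jl}$.

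Write $\sigma=\sigma_t$. By (3), we can choose $\kappa\in(0,R_0/4]$ such that

$$
h(\kappa)<R_0,\qquad h(R_0)+h(\kappa)<(R_0-\kappa)\log\tfrac1\sigma . \tag{7}
$$

Each of the following three events has probability $1-o(1)$.

*1) Every nonzero word of $\mathcal C_0^\perp$ has weight greater than $\kappa n$.* The probability of the complement is at most $2^{nh(\kappa)-l}$.

*2) Every $\mathcal U$ with $u<l$ has $\nu(\mathcal U)<2n/(l-u)$.* For a fixed $\mathcal U$, put $j=\lceil2n/(l-u)\rceil$. A union bound over $j$-tuples supported in $\mathcal U$ gives

$$
P(\nu(\mathcal U)\ge j)\le2^{ju}2^{-jl}\le2^{-2n}.
$$

There are at most $2^n$ sets $\mathcal U$.

*3) No bad matrix has all its rows in $\mathcal C_0^\perp$.* Here a $j\times n$ matrix of rank $j$, with $1\le j\le\frac12\log n$, is *bad* if there are a set $\mathcal T$ of $l$ coordinates and a set $A\subseteq\mathbb F^j$ with $|A|\le\sigma2^j$ such that:

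- the columns outside $\mathcal T$ are zero;
- all but at most $\kappa n$ of the columns in $\mathcal T$ belong to $A$.

There are at most $2^{nh(l/n)}$ choices of $\mathcal T$, at most $2^{2^j}\le2^{\sqrt n}$ choices of $A$, and at most $2^{nh(\kappa)}$ choices of the exceptional positions. Given these, there are at most $\sigma^{l-\kappa n}2^{jl}$ matrices. The expected number of bad matrices with rows in $\mathcal C_0^\perp$ is therefore at most

$$
(\log n)\,2^{\sqrt n+nh(l/n)+nh(\kappa)}\,\sigma^{l-\kappa n},
$$

which tends to zero by (7).

Now assume all three events, and let $u\le l-2n/J$. Event 2 gives $j:=\nu(\mathcal U)\le J$. If $j=0$, the zero vector matches and we take $w=0$.

Otherwise, let the rows of the $j\times n$ matrix $M$ form a basis of $\mathcal W(\mathcal U)$. Let $A$ consist of $\mathbf 0$ and the vectors that occur at least $\kappa2^{-j}n$ times as columns of $M$. Fewer than $\kappa n$ columns lie outside $A$.

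The set $A$ spans $\mathbb F^j$. Indeed, a nonzero $\mathbf a$ orthogonal to $A$ would give a nonzero dual word $\mathbf a^TM$ of weight less than $\kappa n$, contrary to event 1. Since $\mathcal U$ is contained in a set of $l$ coordinates, event 3 gives $|A|>\sigma2^j$.

By Lemma 4, $M\mathbf b$ is a sum of $w\le t$ distinct nonzero elements of $A$. For each of them, choose a position where it occurs as a column. These positions lie in $\mathcal U$, because the other columns are zero. We obtain at least $(\kappa2^{-j}n)^w\ge(\kappa2^{-J}n)^w$ distinct vectors $\mathbf z$ of weight $w$ with $M\mathbf z=M\mathbf b$.

The statement on the covering radius is the case $J=\frac12\log n$. ∎

### C. Proof of Lemma 6

Put $\gamma=\kappa2^{-J}$ and $K=16\gamma^{-t}$. For large $n$ we have $\gamma n\ge\kappa\sqrt n\ge1$.

Independently of the codes, form a set of *candidates*. It contains $\mathbf 0$, and it contains each vector of weight $w\in\{1,\dots,t\}$ independently with probability

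$$
q_w=\min\{1,Kn^{1-w}\}.
$$

All unit vectors are candidates. Two distinct candidates *collide* if their sum lies in $\mathcal C$. From each colliding pair, delete one nonzero member by a fixed rule. The remaining candidates form a valid table $\mathcal Z$, which depends only on the candidates and on $\mathcal C$.

First we bound the number of deletions. The expected number of candidates is at most $1+tKn\le2tKn$. Hence there are at most $16tKn$ of them with probability at least $7/8$. Given such a candidate set, the expected number of colliding pairs is at most

$$
\tfrac12(16tKn)^22^{-r}=2^{15}t^2\gamma^{-2t}n^22^{-r}\le\gamma n/8,
$$

where the last step is (4). Thus, with probability at least $3/4$, fewer than $\gamma n$ candidates are deleted. This gives claim 2.

Next, $\mathcal C_0$ is uniformly distributed, so it satisfies Theorem 5 with probability $1-o(1)$. Fix such a code and a pair $(\mathcal U,\mathbf b)$ with $u\le l-2n/J$. Consider the matching vectors of weight $w$ provided by that theorem.

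- If $w=0$, the table entry $\mathbf 0$ matches.
- If $w\ge1$ and $q_w=1$, at least $(\gamma n)^w\ge\gamma n$ of them are candidates.
- If $w\ge1$ and $q_w<1$, the number of candidates among them is binomial with mean at least $K\gamma^wn\ge16n$. By the Chernoff bound, it is at least $8n$ except with probability $e^{-2n}$.

There are at most $3^n$ pairs $(\mathcal U,\mathbf b)$, and $3^ne^{-2n}\to0$. Hence, with probability at least $3/4-o(1)$, claim 2 holds and every such pair retains a matching entry supported in $\mathcal U$. Lemma 2 gives claim 1. ∎

### D. Proof of Lemma 7

We use a sphere-packing step of the kind used to bound generalized Hamming weights [19].

*Extension step.* Let $g$ be a positive multiple of $8$ with $g<\min\{N,2^{-13}k\}$. Let $|\mathcal T|=N-g$, and let $\mathcal D\subseteq\mathbb F^n$ be a subspace of codimension at most $N+g$. Then some nonzero $\mathbf v\in\mathcal D$ has weight at most $g/4$ outside $\mathcal T$.

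To see this, count the vectors that are arbitrary on $\mathcal T$ and have weight $g/8$ outside it. There are at least

$$
2^{N-g}\binom{k}{g/8}\ge2^{N-g}(8k/g)^{g/8}>2^{N+g}
$$

of them. Two lie in the same coset of $\mathcal D$, and their sum is the required word.

*Choice of constants.* Put $c_0=2^{-14}R\bar R$, and let $j$ be the least integer with $(3/2)^j\ge2K/c_0$. For large $n$, choose a multiple $g_0$ of $8\cdot4^j$ in $[c_0n,\frac32c_0n]$, and put $g_i=(3/4)^ig_0$. Then $Kn2^{-j}\le g_j/2$. Since $j$ is constant, for large $n$

$$
j+Kn2^{-j}\le g_j . \tag{8}
$$

*Excluding most entries.* For $i=0,\dots,j$ we construct a set $\mathcal T_i$ of size $N-g_i$ that supports an $i$-dimensional space $\mathcal W_i\subseteq\mathcal C_0^\perp$. Start with any $\mathcal T_0$ of the right size and $\mathcal W_0=\{\mathbf 0\}$.

For $i<j$, a complement of $\mathcal W_i$ in $\mathcal C_0^\perp$ has codimension $l+i\le N+g_i$ in $\mathbb F^n$. Apply the extension step to it and adjoin the resulting word to $\mathcal W_i$. Add the support of this word to $\mathcal T_i$, and pad the set to size $N-g_{i+1}$.

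Each table entry defines a linear functional on $\mathcal W_j$ by the inner product. There are $2^j$ functionals, so some functional $\phi$ is defined by at most $Kn2^{-j}$ entries. Call this set of entries $\mathcal Z_\phi$.

*Excluding the remaining entries.* Take a complement of $\mathcal W_j$ in $\mathcal C_0^\perp$, and let $\mathcal D$ consist of its words that are orthogonal to $\mathcal Z_\phi$. By (8), $\mathcal D$ has codimension at most $N+g_j$. The extension step gives a nonzero $\mathbf v\in\mathcal D$ such that $\mathcal U=\mathcal T_j\cup\operatorname{supp}\mathbf v$ has size at most $N-g_{j+1}$.

Since $\mathbf v\notin\mathcal W_j$, some $\mathbf b$ supported in $\mathcal U$ defines $\phi$ on $\mathcal W_j$ and has $\langle\mathbf b,\mathbf v\rangle=1$. A matching entry $\mathbf z$ would belong to $\mathcal Z_\phi$ and satisfy $\langle\mathbf z,\mathbf v\rangle=1$, which is impossible. By Lemma 2, recovery fails.

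Finally, $(4/3)^j\le(3/2)^j<3K/c_0$, so $g_{j+1}\ge c_0^2n/(4K)$. The lemma holds with $c=c_0^2/4$. ∎

### E. Proof of Theorem 9

*1) Upper bound.* Put $t=\tau(\bar R)$ and $r=2t\lceil\log(n+1)\rceil+1$, and choose $\mathcal C_0\subset\mathcal C$ uniformly. The probability that $\mathcal C$ has a nonzero word of weight at most $2t$ is at most $(n+1)^{2t}2^{-r}\le1/2$.

Hence, for large $n$, some choice satisfies Theorem 5 and allows all vectors of weight at most $t$ in the table. By Lemma 2, it corrects every pattern of at most $l-4n/\log n$ defects.

For these patterns $2^{\nu(\mathcal U)}\le\sqrt n$. Breadth-first search on $\mathbb F^{\nu(\mathcal U)}$, with the columns of $M$ as steps, finds a matching vector of least weight. The time is dominated by Gaussian elimination.

*2) Lower bounds.* A table of radius at most $1$ has at most $2n$ entries, so Lemma 7 gives $t^*\ge2$. For $t=2$ and $x=1-R$, condition (3) reads $h(R)<1-R$, which holds for $R\le0.227$.

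Now suppose that $2(t+1)<\log(R/\bar R)$. Choose $\omega$ with

$$
\frac{\bar R}{\log(R/\bar R)}<\omega<\frac{\bar R}{2(t+1)},
$$

and put $w=\lfloor\omega n\rfloor$. For large $n$,

$$
\binom kw\ge(k/w)^w\ge(R/\bar R)^w>2^N\ge2^l .
$$

On any $k$ coordinates, two vectors of weight $w$ therefore lie in the same coset of $\mathcal C_0^\perp$. Thus any $k$ coordinates support a nonzero dual word of weight at most $2w$.

Since $2w(t+1)\le N$, we can successively choose $t+1$ such words with disjoint supports. Let $\mathcal U$ be the union of their supports, and let $\mathbf b$ have a single one in each support. A matching vector meets all $t+1$ supports, so it is not in a table of radius $t$. Recovery thus fails for a pattern of at most $2(t+1)\omega n$ defects, and $2(t+1)\omega<\bar R$. ∎

### F. Proof of Theorem 11

The ratio

$$
\frac{P(U=u)}{P(U=u+1)}=\frac{(u+1)(1-\beta)}{(n-u)\beta} \tag{9}
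$$

increases with $u$. At $u=N$ it converges to $\theta=\bar R(1-\beta)/(R\beta)$. We have $\theta>2$ if $R<R_c$, and $\theta<2$ if $R>R_c$. For any fixed $\theta'>\theta$ and large $n$,

$$
P(U=N-x)\le(\theta')^{x+1}P_0\qquad(0\le x\le N). \tag{10}
$$

*1) Proof of (a).* Choose an integer $a\ge3$ with $2^{a-2}>\theta$. Then choose a constant $J\ge1$ such that

$$
3a/J<\min\{R,\ \bar R\,2^{-a-2}\}. \tag{11}
$$

Put $\Delta=\lceil(2t+1)J+c_1\rceil$ and use the ensemble of Lemma 6. Let $\mathcal G$ be the event that both conclusions of that lemma hold.

Let $f(x)$ be the probability, over the ensemble and the channel and given $U=N-x$, that $\mathcal G$ holds and recovery fails. We show that

$$
f(x)=O\bigl(2^{-(a-1)x}\bigr)\quad\text{uniformly in }x\ge0. \tag{12}
$$

If $x\ge r+2n/J$, then $f(x)=0$. We may therefore assume $x\le3n/J$. Fix $\mathcal U$ of size $u=N-x$. By (11), $u\ge\bar Rn/2$.

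The probability that $\mathcal U$ supports a nonzero word of $\mathcal C^\perp$ is at most $2^{u}2^{r-n}\le2^{r-k}$. Condition on a code $\mathcal C$ for which this does not happen, so that $\mathcal C$ projects onto $\mathbb F^{\mathcal U}$. Condition also on a table satisfying claim 2 of Lemma 6. Since $\kappa\le\bar R/4$, this table contains at least $\bar Rn/4$ unit vectors supported in $\mathcal U$. The code $\mathcal C_0$ is still uniform inside $\mathcal C$.

If the $l$ columns of $G_0$ are drawn independently from $\mathcal C$, they are linearly independent with probability at least $1/2$, and they then span a uniform subcode. At the cost of a factor $2$, we may use this independent model. In it, $G_0^{\mathcal U}$ is a uniform $u\times l$ matrix.

There are at most $4\cdot2^{j(u-j)}$ subspaces of dimension $j$ in $\mathbb F^u$. Hence the left kernel of $G_0^{\mathcal U}$ has dimension $j$ with probability at most $4\cdot2^{-ji}$, where

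$$
i=l-u+j=x-r+j .
$$

Only $i\ge0$ is possible, and $j=0$ causes no failure.

Given $j$, the kernel is uniform. We may represent it by a uniform $j\times u$ matrix $M$ conditioned to have full rank, which is an event of probability greater than $1/4$. For each such $M$, the vector $M\mathbf b^{\mathcal U}$ is uniform. A unit vector matches if its column of $M$ equals $M\mathbf b^{\mathcal U}$. The probability that none of our $\bar Rn/4$ unit vectors matches is therefore at most

$$
4(1-2^{-j})^{\bar Rn/4}\le4\exp(-\bar Rn2^{-j-2}).
$$

Combining these estimates gives

$$
f(x)\le2^{r-k}+32\sum_{j\ge1,\ i\ge0}2^{-ji}\exp(-\bar Rn2^{-j-2}).
$$

By (11) and $x\le3n/J$, the term $2^{r-k}$ and each summand with $j\le a$ are at most $2^{-ax}$ for large $n$.

For $j>a$, we use $n\ge2^{r-\Delta-1}$ and the boundedness of $y^{a-1}e^{-y}$ on $y>0$. These give

$$
\exp(-\bar Rn2^{-j-2})\le C'2^{-(a-1)(r-j)}=C'2^{-(a-1)(x-i)}
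$$

for a constant $C'$. Since $2^{-ji}\le2^{-ai}$, the summand is at most $C'2^{-i}2^{-(a-1)x}$. Summing over $i\ge0$ proves (12).

Now (10) with $\theta'=2^{a-2}$ yields

$$
\mathbb E[\mathbf 1_{\mathcal G}P_e]\le P_0+\sum_{x\ge0}P(U=N-x)f(x)=O(P_0).
$$

Since $P(\mathcal G)\ge2/3$, some code has $P_e=O(P_0)$. Its table has at most $2^r=O(n)$ entries, which gives the encoding time.

*2) Proof of (b).* Since $\theta>2$, there is $\epsilon\in(0,1/4)$ with

$$
\mu:=(\tfrac12-2\epsilon)(\theta-\epsilon)>1 .
$$

Choose a constant $j$ with $2^{j-1}/(2^j-1)\le\frac12+\epsilon$. Choose $\xi\in(0,\epsilon\bar R]$ so that, for large $n$, the ratio (9) is at least $\theta-\epsilon$ whenever $u\ge N-\xi n$. For $0<\eta<\min\{\xi,R\}$, put

$$
L=N+\lfloor\eta n\rfloor+j,\qquad x=\lfloor\xi n\rfloor .
$$

A uniform set of $L-x$ coordinates can be generated by choosing a uniform $L$-set and deleting $x$ of its elements at random. By Lemma 3, the $L$-set supports a nonzero dual word $\mathbf v$ that is orthogonal to the table and has weight at most $(\frac12+\epsilon)L$.

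Since $x\le\epsilon L$, all deletions avoid its support with probability at least $(\frac12-2\epsilon)^x$. In that case recovery fails with probability at least $1/2$. Using (9),

$$
P_e\ge\tfrac12(\tfrac12-2\epsilon)^xP(U=L-x)\ge\tfrac12\,\mu^x(\theta-\epsilon)^{-\eta n-j}P(U=N).
$$

Because $\theta-\epsilon>2$, the ratio (9) also gives $P_0\le P(U=N)$. Finally choose $\eta$ so small that $\eta\bigl(1+\log(\theta-\epsilon)\bigr)<\xi\log\mu$. Then $P_e\ge2^{\eta n}P_0$ for large $n$.

*3) Proof of (c).* Take $\mathcal Z=\{\mathbf 0\}$ and a uniform $\mathcal C_0$ of dimension $N$. For $u=N-x$, we have $P(\nu(\mathcal U)>0)\le2^{-x}$. Summing against (10) with $\theta<\theta'<2$ gives $\mathbb EP_e=O(P_0)$. ∎

### G. Proof of Proposition 12

*1) The allocation $(100,0)$.* The table has at most one entry. By Lemma 2, recovery fails with probability at least $1/2$ whenever $\nu(\mathcal U)>0$.

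Let $\mathbf x,\mathbf x'$ be independent uniform vectors of weight $14$. By the Cauchy–Schwarz inequality, $G_0^T\mathbf x=G_0^T\mathbf x'$ with probability at least $2^{-100}$. On the other hand, $\mathbf x=\mathbf x'$ with probability $\binom{1023}{14}^{-1}<2^{-103}$.

Extend the union of their supports at random to a set of size $28$. By symmetry this set is uniform. It supports a nonzero dual word $\mathbf x+\mathbf x'$ with probability at least $\frac78\,2^{-100}$. Since

$$
P(U=28)=\binom{1023}{28}(0.008)^{28}(0.992)^{995}>2^{-25.2},
$$

we obtain $P_e>\frac7{16}\,2^{-125.2}>2^{-127}$.

*2) The allocation $(90,10)$.* Let $\mathcal C$ be the $[1023,1013]$ Hamming code with its usual decoder, and let $\mathcal C_0$ be a uniform $90$-dimensional subcode. If $\nu(\mathcal U)\le1$, either $\mathbf 0$ or a unit vector supported in $\mathcal U$ matches.

All nonzero words of $\mathcal C^\perp$ have weight $512$. For $u<512$, a two-dimensional space supported in $\mathcal U$ therefore meets $\mathcal C^\perp$ trivially, and it lies in $\mathcal C_0^\perp$ with probability at most $2^{-180}$. There are at most $4^u/6$ such spaces. Hence

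$$
\mathbb EP_e\le\tfrac16\,2^{-180}(1+3\beta)^{1023}+2^{1023}\beta^{512}<2^{-147},
$$

where we used $1.024^{1023}<2^{35.1}$. ∎
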